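\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condi}{Condition}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Two Lags Determine a Non-Gaussian Autoregression:\\ What the Covariate Distribution Reveals in\\ Time Series Knockoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model-X knockoffs treat the covariate distribution as known. Chi, Fan, Ing and Lv noted that this can give away the important variables when the covariates are lags of a stationary response. We ask how many lags it takes. For linear autoregressions with non-Gaussian innovations the answer is two, whatever the order of the model. The joint law of two consecutive observations determines the order and every coefficient, provided that no two distinct characteristic roots have a root of unity as their ratio. The innovation law is unknown, and no sparsity is assumed. If all moments exist, the model is identified among all causal autoregressions. If only some positive moment exists, it is identified among those satisfying the root condition. The conclusion fails with one lag, with Gaussian innovations, and without the root condition. We extend the result to exogenous inputs, and give conditions under which finitely many cumulants of two covariates recover all coefficients at the parametric rate.
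\end{abstract}

\textit{Running title}: Two lags determine an autoregression

\textit{Key words}: Model-X knockoffs; Time series; Lag selection; Identifiability; Non-Gaussianity; Cumulants; Linear recurrences

\section{Introduction}

Deciding which past values of an economic series drive its present value is a variable selection problem of a special kind. The covariates $\boldsymbol{x}_t=(Y_{t-1},\ldots,Y_{t-p})$ and the response $Y_t$ come from the same process. The window length $p$ is chosen by the analyst, and some important lags may lie outside it.

Model-X knockoffs \cite{CFJL} control the false discovery rate (FDR) by assuming that the law of $\boldsymbol{x}_t$ is known. In ordinary regression this assumption says nothing about the response. Chi, Fan, Ing and Lv \cite{CFIL} point out that for a stationary series it can disclose the very set one wants to select. This is one reason why their time series knockoffs inference (TSKI) works with an approximate covariate law. They make the remark in passing and attach no conditions to it.

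In one case the remark is immediate. If the order $d$ of the autoregression is known to be less than $p$, then regressing the first covariate on the others reproduces the model. But this argument needs $d+1$ consecutive observations, as do the Yule--Walker equations. When $d$ is unknown, it is not clear that a window can reveal even the lags it contains. We therefore ask: \emph{how long must the window be for its law to determine the important lags?}

We show that two lags are enough, apart from two exceptions: Gaussian innovations, and a seasonal degeneracy of the characteristic roots. Consider, for instance,
\[
Y_t=aY_{t-12}+bY_{t-365}+\varepsilon_t
\]
with an unknown, bounded and nonconstant innovation. Neither important lag is among the covariates $(Y_{t-1},Y_{t-2})$. Yet for almost every causal $(a,b)$, the law of this pair determines $12$, $365$, $a$ and $b$, with no prior bound on the order or on the number of important lags.

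The reason is that two consecutive observations form a planar mixture of infinitely many independent shocks. The mixing vectors are the consecutive pairs of the impulse response. Non-Gaussianity exposes these vectors as an unordered collection. A theorem on exponential Diophantine equations shows that they eventually have distinct directions and distinct entries. They can then be chained together in only one way.

Section~\ref{sec2} states the identification result and its limits. Section~\ref{sec3} treats approximate covariate laws. All proofs are in the Supplementary Material.

\subsection{Related work}

Knockoffs for dependent data have been built from factor models \cite{IPAD}, recurrent networks \cite{Zuo} and subsampling \cite{CFIL,Ma}. The effect of an inexact covariate law is quantified in \cite{BCS}. These papers use the covariate law as an input, and do not study what it determines about the response.

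Identification through non-Gaussianity goes back to Reiers{\o}l \cite{Rei}. For a mixture of \emph{finitely many} independent non-Gaussian sources, the directions of the mixing vectors are identifiable, though their lengths and order are not \cite{KLR,EK}. Here the sources are infinite in number, their directions may be dense, and lengths and order are both needed. The filter of a non-Gaussian linear process is known to be unique given the law of the \emph{whole} process \cite{LR,Fin,Che}. We use a single bivariate marginal.

The closest results we know of concern first-order vector autoregressions. These have been identified from subsampled trajectories \cite{Gong,Tank} and from their equilibrium law \cite{You,Rec}, in most cases by using non-Gaussianity. In our problem only two coordinates of the $d$-dimensional state are seen, at a single time, and $d$ is unknown. To our knowledge, identification from a window whose length does not grow with the order is new.

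We borrow three ideas. The tails of a linear process are governed by single large shocks \cite{DR}. A sequence can be rebuilt from its overlapping fragments \cite{Pev}. Coincidences between terms of linear recurrences are controlled by Laurent's theorem \cite{Lau,Sch}.

\subsection{Notation}

We write $B$ for the backshift operator, $\overset{d}{=}$ for equality in law, and $|\cdot|$ for the Euclidean norm of a vector or of the coefficients of a polynomial. Constants count as Gaussian. Primes mark a competing model and never denote derivatives. The positive constants $c$ and $C$ may change from line to line.

\section{Identification from two lags}\label{sec2}

\subsection{Model setting}

A real polynomial $\phi(z)=1-\sum_{j=1}^d\phi_jz^j$ of degree $d$ is \emph{causal} if it has no zero in $|z|\le1$. The reciprocals of its zeros are its \emph{characteristic roots}. Its \emph{impulse response} is defined by $1/\phi(z)=\sum_{k\ge0}\psi_kz^k$, and we put $\psi_k=0$ for $k<0$. By an autoregression we mean the stationary process
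\begin{equation}\label{ar}
Y_t=\sum_{k\ge0}\psi_k\varepsilon_{t-k},\qquad\text{so that}\qquad \phi(B)Y_t=\varepsilon_t,
\end{equation}
where $\phi$ is causal and the $\varepsilon_t$ are i.i.d.\ with $\E\log(1+|\varepsilon_t|)<\infty$.

The set of important lags is $S=\{j:\phi_j\ne0\}$. If $\varepsilon_t$ has a density, $S$ is the set of non-null features in the sense of \cite[Definition 1]{CFIL} for every window length $p\ge d$.

\begin{condi}\label{c1}
The degree $d$ is at least one, and no ratio of two distinct characteristic roots is a root of unity.
\end{condi}

Repeated roots and complex roots are allowed. The condition excludes purely seasonal factors such as $1-az^{12}$. Section~\ref{generic} shows that it holds generically.

\subsection{Main result}

\begin{theorem}\label{t1}
Let $Y$ be an autoregression whose polynomial $\phi$ satisfies Condition~\ref{c1} and whose innovation $\varepsilon_t$ is not Gaussian. Let $Y'$ be an autoregression of any order and with any innovation law such that
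\[
(Y'_{t-1},Y'_{t-2})\overset{d}{=}(Y_{t-1},Y_{t-2}).
\]
Then $\phi'=\phi$, and hence $S'=S$, in each of the following cases:
\begin{enumerate}
\item[(a)] $\varepsilon_t$ has moments of all orders;
\item[(b)] $\E|\varepsilon_t|^s<\infty$ for some $s>0$, and $\phi'$ also satisfies Condition~\ref{c1}.
\end{enumerate}
\end{theorem}

Neither part requires a density, asymmetry, or that a particular cumulant be nonzero. Part (b) covers Student and stable innovations, and it assumes no regular variation of the tails. We do not know whether its restriction on $\phi'$ can be removed.

Theorem~\ref{t1} makes the remark of \cite{CFIL} precise and carries it well beyond the window. Within this class of models, an analyst who knows the law of $\boldsymbol{x}_t$ for any $p\ge2$ can select lags with FDR zero and power one without seeing any data. The selected set includes the important lags that were omitted from $\boldsymbol{x}_t$.

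The proof starts from the representation
\begin{equation}\label{mix}
(Y_t,Y_{t-1})=\sum_{k\ge0}v_k\,\varepsilon_{t-k},\qquad v_k=(\psi_k,\psi_{k-1})\in\R^2 .
\end{equation}
If $c_m$ is the $m$th cumulant of $\varepsilon_t$, then the $m$th cumulant of $\xi_1Y_t+\xi_2Y_{t-1}$ is the binary form
\begin{equation}\label{cum}
T_m(\xi)=c_mF_m^{\phi}(\xi),\qquad F_m^{\phi}(\xi)=\sum_{k\ge0}\langle v_k,\xi\rangle^m .
\end{equation}
Since $c_m$ is unknown, each $F_m^\phi$ is observed only up to its own scalar factor. We show that these forms nevertheless determine the vectors $\pm v_k$ up to a common scale. With heavy tails, the directions of large observations take the place of the cumulants.

\subsection{Limits of the result}

\begin{proposition}\label{p1}
\begin{enumerate}
\item[(a)] For every autoregression with $d\ge1$, there is another with the same one-dimensional marginal and different important lags.
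\item[(b)] For every $p$ and every nonconstant Gaussian autoregression, there is another with the same law of $\boldsymbol{x}_t$ and different important lags. If $d<p$, it can be taken of order $p$.
\item[(c)] For every $p\ge2$, there are two causal polynomials whose sets of important lags differ and both contain $1$, and which give the same law of $\boldsymbol{x}_t$ for every common innovation law.
\end{enumerate}
\end{proposition}

Thus two is the smallest possible window, and non-Gaussianity is necessary. Moreover, Condition~\ref{c1} cannot be weakened to $\gcd S=1$, even if the window is lengthened. Linearity also matters, since the law of two consecutive values of any stationary series is shared by a first-order Markov chain.

\subsection{Models with exogenous variables}

The next model is a non-Gaussian counterpart of \cite[Example 3]{CFIL}, with independent inputs.

\begin{exmp}[ARX model]\label{arx}
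Let $\phi,\vartheta_1,\ldots,\vartheta_J$ be causal, let $\beta_1,\ldots,\beta_J$ be real polynomials, and let
\[
\phi(B)Y_t=\sum_{i=1}^J\beta_i(B)H_t^{(i)}+\varepsilon_t,\qquad \vartheta_i(B)H^{(i)}_t=e^{(i)}_t,
\]
where $\varepsilon,e^{(1)},\ldots,e^{(J)}$ are mutually independent i.i.d.\ sequences. We take the stationary solution and write $\boldsymbol{h}_t=(H_t^{(1)},\ldots,H_t^{(J)})$.
\end{exmp}

\begin{condi}\label{c2}
The terms of the impulse response are nonzero and have distinct absolute values.
\end{condi}

\begin{corollary}\label{cor1}
In Example~\ref{arx}, suppose that all innovations are non-Gaussian with moments of all orders, that $\phi$ satisfies Condition~\ref{c1}, and that each $\vartheta_i$ satisfies Conditions~\ref{c1}--\ref{c2}. Then any model of this form with the same law of $(Y_{t-1},Y_{t-2},\boldsymbol{h}_t,\boldsymbol{h}_{t-1})$ has the same $\phi$, $\vartheta_i$ and $\beta_i$.
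\end{corollary}

Two values of each series therefore reveal which inputs matter and at which delays, however long those delays are.

\subsection{Polynomials satisfying Conditions~\ref{c1}--\ref{c2}}\label{generic}

\begin{proposition}\label{p2}
Let $S$ be a finite set of positive integers with $\gcd S=1$. Then Condition~\ref{c1} holds for Lebesgue almost every causal choice of $(\phi_j)_{j\in S}$. If $1\in S$, the same is true of Condition~\ref{c2}.
\end{proposition}

If $\gcd S>1$, consecutive observations are independent, so the restriction is unavoidable. Every first-order autoregression satisfies both conditions. The polynomial $1-0.7z+0.35z^2$ from the simulations of \cite{CFIL} satisfies Condition~\ref{c1}: the ratio $\omega$ of its roots has $\omega+\omega^{-1}=-3/5$, which is not an algebraic integer.

\section{Recovery from an approximate covariate distribution}\label{sec3}

TSKI assumes only approximate knowledge of the covariate law, so we next ask whether Theorem~\ref{t1} is stable. Let $\mathcal K$ be a compact set of causal polynomials of degree at most $D$ that contains $\phi$. Given approximations $\widehat T_m$ of the forms in \eqref{cum} and an even integer $m_0$, choose
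\begin{equation}\label{est}
\widehat\phi\in\arg\min_{\phi'\in\mathcal K}\ \sum_{m=2,4,\ldots,m_0}\ \min_{u\in\R}\big|\widehat T_m-uF_m^{\phi'}\big| .
\end{equation}
This criterion does not involve the innovation law.

\begin{theorem}\label{t2}
Assume that $\phi$ satisfies Condition~\ref{c1} and that $\varepsilon_t$ is non-Gaussian with moments of all orders. Assume also that either $D<2d$ or $\phi$ satisfies Condition~\ref{c2}. Then for every sufficiently large even $m_0$ there is a constant $C$ such that, for all choices of the forms $\widehat T_m$,
\[
|\widehat\phi-\phi|\le C\sum_{m=2,4,\ldots,m_0}|\widehat T_m-T_m| .
\]
\end{theorem}

\begin{corollary}\label{cor2}
Under the assumptions of Theorem~\ref{t2}, fix such an $m_0$. Let $\mu$ be the law of $(Y_{t-1},Y_{t-2})$, and let $\widehat T_m$ be the cumulant forms of a law $\widehat\mu$ on $\R^2$.
\begin{enumerate}
\item[(a)] If $\widehat\mu$ is the empirical law of $N$ independent draws from $\mu$, then $|\widehat\phi-\phi|=O_p(N^{-1/2})$, and $\{j:|\widehat\phi_j|>N^{-1/4}\}=S$ with probability tending to one.
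\item[(b)] If $\int|x|^{2m_0}d\widehat\mu\le L$, then $|\widehat\phi-\phi|\le C_L\,H(\widehat\mu,\mu)$, where $H$ is the Hellinger distance.
\end{enumerate}
\end{corollary}

The robust theory of knockoffs calls for an error of order $o(n^{-1/2})$ in the working covariate law when $n$ rows are analyzed \cite{BCS,CFIL}. Measure this error in Hellinger distance, and suppose the moments of the working law stay bounded. By part (b), two of its coordinates then determine every coefficient with error $o(n^{-1/2})$. This is smaller than the error of least squares on those $n$ rows. So for these models, relaxing a known covariate law to one that is this accurate does not remove the circularity.

The constants $m_0$ and $C$ depend on the true model and on $\mathcal K$, and they may be very large when the important lags are remote. We claim no uniformity in the order. Nor does the argument apply to second-order knockoff generators, which discard the higher cumulants.

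\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}{\bf\Large Supplementary Material}\end{center}

Section~\ref{secA} proves the results of the main text from four lemmas, which are stated and proved in Section~\ref{secB}. We first fix some terminology.

A \emph{line} is a one-dimensional subspace of $\R^2$. A model \emph{occupies} a line if that line contains a nonzero $v_k$. The vectors $v_k$ decay geometrically. For even $m$ we have
\begin{equation}\label{size}
1\le F_m^\phi(1,0)=\sum_k\psi_k^m\le C^m .
\end{equation}
Given an infinite set $\mathcal M$ of positive even integers, we call a sequence indexed by $m\in\mathcal M$ \emph{negligible} if it is $O(\delta^m)$ for every $\delta>0$. We use the following fact several times.

\medskip\noindent
\textbf{Fact D.} \emph{Let $a_1>a_2>\cdots>0$ be a finite or infinite sequence, and let $\sum_i|n_i|a_i^s<\infty$ for some $s$. If $\sum_in_ia_i^m$ is negligible, then every $n_i$ is zero.}

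\medskip\noindent
Indeed, if $n_i$ were the first nonzero coefficient, the sum divided by $a_i^m$ would tend to $n_i$ by dominated convergence.

\section{Proofs of the main results}\label{secA}

\subsection{Proof of Theorem~\ref{t1}}

For each $s>0$, $\E|Y_t|^s$ is finite if and only if $\E|\varepsilon_t|^s$ is. One direction holds because $\psi_k$ decays geometrically, and the other because $\varepsilon_t$ is an independent summand of $Y_t$. Hence $\varepsilon_t$ and $\varepsilon_t'$ have finite moments of the same orders.

\medskip\noindent\textit{Part (a).} We claim that
\begin{equation}\label{M}
\mathcal M=\{m\text{ even}:c_m\neq0\}\quad\text{is infinite.}
\end{equation}
Otherwise $\varepsilon_1-\varepsilon_2$ has finitely many nonzero cumulants. Its moment series then converges everywhere, and its characteristic function is the exponential of a polynomial. By Marcinkiewicz's theorem such a law is Gaussian, and by Cram\'er's theorem so is its independent summand $\varepsilon_1$; see \cite{Luk} for both. This is a contradiction.

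By \eqref{cum}, $c_mF_m^\phi=c_m'F_m^{\phi'}$. So $F_m^\phi$ and $F_m^{\phi'}$ are proportional for every $m\in\mathcal M$, and Lemma~\ref{l3} gives $\phi'=\phi$.

\medskip\noindent\textit{Part (b).} By part (a) we may assume that $\tau=\sup\{s:\E|\varepsilon_t|^s<\infty\}$ lies in $(0,\infty)$. Lemma~\ref{l4} gives $\lambda>0$ such that
\begin{equation}\label{ang}
\sum_{l:\,v'_l\in\ell}|v_l'|^\tau=\lambda^\tau\sum_{k:\,v_k\in\ell}|v_k|^\tau\qquad\text{for every line }\ell .
\end{equation}
In particular the two models occupy the same lines. If $d=1$, Lemma~\ref{l2} finishes the proof.

Let $d\ge2$. By Lemma~\ref{l1}(i), infinitely many lines are occupied, so $d'\ge2$ as well. Apply Lemma~\ref{l1}(iii) to both models. All but finitely many occupied lines contain exactly one nonzero $v_k$ and exactly one nonzero $v_l'$, and then $v_l'=\pm\lambda v_k$ by \eqref{ang}. By Lemma~\ref{l1}(i), the remaining lines contain only finitely many $v_l'$. Lemma~\ref{l2} now gives $\phi'=\phi$. \qed

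\subsection{Proof of Theorem~\ref{t2}}

Let $\mathcal M$ be as in \eqref{M}. For even $m$, the form $F_m^{\phi'}$ is nonzero and depends smoothly on $\phi'$ in the open set of causal polynomials of degree at most $D$.

\medskip\noindent\textit{Step 1: every perturbation is visible to first order.} Let $\dot\phi$ be a real polynomial of degree at most $D$ with $\dot\phi(0)=0$. Dots will denote derivatives at $\phi$ in this direction, so that $\sum_k\dot\psi_kz^k=-\dot\phi/\phi^2$. Suppose that $\dot F_m=r_mF_m^\phi$ for all $m\in\mathcal M$ and some scalars $r_m$. We show that $\dot\phi=0$.

Evaluating at $(1,0)$ and using \eqref{size} gives $|r_m|\le C^m$. The $m$th powers of linear forms span the forms of degree $m$. Hence every form $g$ of degree $m$ satisfies
\begin{equation}\label{der}
\sum_k\langle\nabla g(v_k),\dot v_k\rangle=r_m\sum_kg(v_k).
\end{equation}
Fix $\delta\in(0,1)$ and a line $\ell$, and let $(e,e^\perp)$ be a positively oriented orthonormal basis with $e\in\ell$. Choose a product $h$ of $N$ linear forms with $h(e)=1$ that vanishes at the finitely many $v_k\notin\ell$ of length greater than $\delta$. For large $m$ take
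\[
g(v)=h(v)^2\langle e^\perp,v\rangle\langle e,v\rangle^{m-2N-1}.
\]
Both $g$ and $\nabla g$ vanish at those long vectors. On $\ell$ we have $g=0$ and $\langle\nabla g(v),w\rangle=|v|^{m-2}\det(v,w)$. The other vectors have length at most $\delta$. They contribute $O(m\delta^{m-1})$ to each of the two sums in \eqref{der}. Since $\delta$ is arbitrary,
\[
\sum_{k:\,v_k\in\ell}|v_k|^{m-2}\det(v_k,\dot v_k)
\]
is negligible. By Fact D, $\det(v_k,\dot v_k)=0$ whenever $v_k\ne\pm v_j$ for all $j\ne k$.

Under Condition~\ref{c2}, which includes the case $d=1$, this holds for every $k$. Then $\dot\psi_k/\psi_k=\dot\psi_0/\psi_0=0$ for all $k$, and $\dot\phi=0$.

Otherwise $d\ge2$ and $D<2d$. By Lemma~\ref{l1}(i)--(ii), the determinant vanishes and $\psi_k\ne0$ for all large $k$. So $\dot\psi_k=u\psi_k$ for some constant $u$ and all large $k$. This means that $(\dot\phi+u\phi)/\phi^2$ is a polynomial. Its numerator has degree less than $2d$ and must vanish. Setting $z=0$ gives $u=0$, and again $\dot\phi=0$.

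\medskip\noindent\textit{Step 2: finitely many orders suffice.} Let $G_m(\phi')$ be the distance from $T_m$ to the span of $F_m^{\phi'}$, and let $\Pi_m$ be the orthogonal projection onto the complement of $F_m^\phi$. Then
\[
G_m(\phi')=|T_m|\,|\Pi_mF_m^{\phi'}|\,/\,|F_m^{\phi'}| .
\]
By Step 1, the linear maps $\dot\phi\mapsto\Pi_m\dot F_m$, $m\in\mathcal M$, have no common kernel. Their domain has finite dimension, so the same is true of finitely many of them. By Taylor's theorem, the sum of the corresponding $G_m(\phi')$ is at least $c|\phi'-\phi|$ on an open neighborhood $U$ of $\phi$.

By Lemma~\ref{l3}, the open sets $\{G_m>0\}$, $m\in\mathcal M$, cover the compact set $\mathcal K\setminus U$. Finitely many of them do so. Thus for all large $m_0$,
\[
\sum_{m=2,4,\ldots,m_0}G_m(\phi')\ge c|\phi'-\phi|\qquad(\phi'\in\mathcal K).
\]
The left side vanishes at $\phi$. It differs from the criterion in \eqref{est} by at most $\Delta=\sum_{m=2,4,\ldots,m_0}|\widehat T_m-T_m|$, uniformly in $\phi'$. Hence $c|\widehat\phi-\phi|\le2\Delta$. \qed

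\subsection{Proof of Corollary~\ref{cor1}}

The innovations of the competing model have all moments, since each is an independent summand of an observed variable. Fix $i$, and let $(h_k)$ be the impulse response of $\vartheta_i$. Theorem~\ref{t1}(a) applied to $(H^{(i)}_t,H^{(i)}_{t-1})$ gives $\vartheta_i'=\vartheta_i$. By \eqref{cum} and \eqref{size}, the even cumulants $c_m^{(i)}$ of $e^{(i)}_t$ then agree in the two models. Infinitely many of them are nonzero, as in \eqref{M}.

Write $\beta_i/(\phi\vartheta_i)=\sum_k\chi_kz^k$ for the response of $Y$ to $e^{(i)}$. By independence, the joint cumulant of $Y_{t-1}$ and $m-1$ copies of $H^{(i)}_{t-1}$ is $c_m^{(i)}\sum_k\chi_kh_k^{m-1}$. Thus $\sum_k(\chi_k-\chi_k')h_k^{m-1}=0$ for infinitely many even $m$. Condition~\ref{c2} and Fact D give $\chi_k'=\chi_k$ for all $k$.

The inputs therefore make the same contribution to the even cumulant forms of $(Y_{t-1},Y_{t-2})$ in both models. Subtracting it leaves $c_mF_m^\phi=c'_mF_m^{\phi'}$ for all even $m$. By \eqref{M} and Lemma~\ref{l3}, $\phi'=\phi$. Finally $\beta_i'=\phi\vartheta_i\sum_k\chi_kz^k=\beta_i$. \qed

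\subsection{Proof of Corollary~\ref{cor2}}

Cumulants are polynomials in the moments, and so are Lipschitz functions of them on bounded sets. In part (a), the empirical moments have error $O_p(N^{-1/2})$. In part (b), the Cauchy--Schwarz inequality gives
\[
\Big|\int f\,d(\widehat\mu-\mu)\Big|\le C\,H(\widehat\mu,\mu)\Big(\int f^2\,d(\widehat\mu+\mu)\Big)^{1/2}
\]
for each monomial $f$ of degree at most $m_0$. Both parts now follow from Theorem~\ref{t2}. \qed

\subsection{Proof of Proposition~\ref{p1}}

(a) Replace $\phi(z)$ by $\phi(z^2)$ and keep the innovation law. This only inserts zeros into the impulse response, and it changes $S$ to $2S$.

(b) Let $n=\max(p,d+1)$. By the Durbin--Levinson recursion, there is a causal Gaussian autoregression of order $n$ with the same mean, variance and first $n-1$ partial autocorrelations as $Y$, and with $n$th partial autocorrelation $1/2$. Its autocovariances agree with those of $Y$ up to lag $n-1\ge p-1$. Its coefficient at lag $n$ is $1/2$, whereas $n\notin S$.

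(c) Put $n=2p+2$ and $\theta_j(z)=1+z/4+z^j/4$ for $j\in\{p+1,p+2\}$. Both polynomials are causal. So is
\[
A(z)=\prod_{\zeta^n=1}\theta_{p+1}(\zeta z)\,\theta_{p+2}(\zeta z),
\]
which is a real polynomial in $z^n$. Write $1/A=\sum_iu_iz^{ni}$. The causal polynomials $\phi^{(j)}=A/\theta_j$ have different degrees, and hence different important lags.

The impulse response of $\phi^{(j)}$ has the block $(u_i,u_i/4)$ at positions $ni,ni+1$, the block $u_i/4$ at position $ni+j$, and zeros elsewhere. In particular the coefficient at lag one is $1/4$. No $p$ consecutive positions meet two blocks. Hence the multiset of nonzero vectors $(\psi_k,\ldots,\psi_{k-p+1})$ is the same for both $j$. As in \eqref{mix}, this multiset and the innovation law determine the law of $\boldsymbol{x}_t$. \qed

\subsection{Proof of Proposition~\ref{p2}}

Fix a root of unity $\zeta\ne1$. For each $z\ne0$, consider the two affine equations $\phi(z)=\phi(\zeta z)=0$ in $(\phi_j)\in\mathbb C^S$. Their linear parts are proportional only if $\zeta^j$ takes a single value on $S$. That value is not $1$ because $\gcd S=1$, so in this case the equations are inconsistent. Otherwise their solutions have codimension two.

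Letting $z$ vary, the pairs $(z,\phi)$ that solve both equations form a variety of dimension at most $\#S-1$. Its projection to $\mathbb C^S$ lies in the zero set of a nonzero polynomial, which meets $\R^S$ in a null set. There are countably many $\zeta$, so Condition~\ref{c1} holds almost everywhere.

If $1\in S$, then $\psi_k$ is a polynomial in the coefficients that is monic of degree $k$ in $\phi_1$. Thus none of the polynomials $\psi_k$ and $\psi_k\pm\psi_l$, $k\ne l$, vanishes identically. \qed

\section{Key lemmas}\label{secB}

\subsection{Lemma~\ref{l1} and its proof}

We use two published results, both valid over $\mathbb C$; see \cite{Sch}.

\medskip\noindent
\textbf{Skolem--Mahler--Lech theorem.} \emph{Let $\alpha_1,\ldots,\alpha_r$ be nonzero, with no $\alpha_i/\alpha_j$, $i\neq j$, a root of unity. If the polynomials $P_i$ are not all zero, then $\sum_iP_i(k)\alpha_i^k$ vanishes for only finitely many integers $k$.}

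\medskip\noindent
\textbf{Laurent's theorem} \cite{Lau}\textbf{.} \emph{Consider the equation
\[
\sum_{\iota\in I}Q_\iota(k,l)\,x_\iota^k\,y_\iota^l=0,\qquad (k,l)\in\mathbb Z^2,
\]
where $I$ is finite, the $Q_\iota$ are polynomials and $x_\iota y_\iota\ne0$. Fix a partition of $I$. Suppose that $(a,b)=(0,0)$ is the only integer pair for which $x_\iota^ay_\iota^b$ is constant on each block. Then there are only finitely many solutions at which every block sums to zero and no proper refinement of the partition has this property.}

\medskip
We apply it as follows. Suppose that we have infinitely many solutions at which no single term vanishes. Since $I$ has finitely many partitions, there are a partition and an integer pair $(a,b)\ne(0,0)$ such that
\begin{enumerate}
\item[(L1)] every block sums to zero at infinitely many of these solutions, and so has at least two elements;
\item[(L2)] $x_\iota^ay_\iota^b$ is constant on each block.
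\end{enumerate}
The pair $(a,b)$ may be replaced by $(-a,-b)$. Parts (i) and (ii) below are standard consequences of these theorems, proved here for completeness.

\begin{lemma}\label{l1}
Assume Condition~\ref{c1} and $d\ge2$.
\begin{enumerate}
\item[(i)] Each line contains $v_k$ for only finitely many $k$. In particular, $\psi_k\ne0$ for all large $k$.
\item[(ii)] Only finitely many pairs $k\ne l$ in $\{0,1,\ldots\}$ satisfy $|\psi_k|=|\psi_l|$.
\item[(iii)] For only finitely many pairs $k\ne l$ are $v_k$ and $v_l$ nonzero and parallel.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} Let $\alpha_1,\ldots,\alpha_r$ be the distinct characteristic roots, so that $0<|\alpha_i|<1$. Then $\psi_k=\sum_iP_i(k)\alpha_i^k$ for $k\ge0$, where $P_i\ne0$ and $\deg P_i$ is one less than the multiplicity of $\alpha_i$. By Condition~\ref{c1}, the numbers $\alpha_1^a,\ldots,\alpha_r^a$ are distinct for every integer $a\ne0$.

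\medskip
(i) For $\xi\ne0$, the sequence $\langle\xi,v_k\rangle$ has generating function $(\xi_1+\xi_2z)/\phi(z)$. This is not a polynomial, since $d\ge2$. The Skolem--Mahler--Lech theorem applies.

In (ii) and (iii), each $k$ has finitely many partners $l$, by (i) and because $\psi_l\to0$. It therefore suffices to rule out an infinite family of solutions with $k\ne l$ and $\min(k,l)\to\infty$.

\medskip
(ii) Fix the sign in the equation $\sum_iP_i(k)\alpha_i^k\pm\sum_iP_i(l)\alpha_i^l=0$. No term vanishes for large $k,l$, so (L1) and (L2) hold. By symmetry assume $a>0$. The $\alpha_i^a$ are distinct, so each must equal some $\alpha_j^b$ in its block. Comparing moduli gives $b>0$, and so the $\alpha_j^b$ are distinct too.

Hence the blocks are pairs that match $\{\alpha_i^a\}$ with $\{\alpha_j^b\}$. Comparing the largest moduli gives $a=b$, and so each block pairs a root with itself. Then $|P_1(k)\alpha_1^k|=|P_1(l)\alpha_1^l|$. This sequence is eventually strictly decreasing, which forces $k=l$.

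\medskip
(iii) Put $q_i(k)=\alpha_iP_i(k)/P_i(k-1)$ for large $k$. The equation $\det(v_k,v_l)=0$ reads
\begin{equation}\label{det}
\sum_{i,j}P_i(k-1)P_j(l-1)\{q_i(k)-q_j(l)\}\,\alpha_i^{k-1}\alpha_j^{l-1}=0,
\end{equation}
and its coefficients are polynomials in $(k,l)$. We have $q_i(k)\to\alpha_i$. If $\alpha_i$ is simple, $q_i$ is constant. Otherwise $q_i$ is an analytic function of $1/k$ with nonzero derivative at zero, so it is injective for large $k$. For large $k\ne l$, the nonzero terms of \eqref{det} are therefore exactly those indexed by
\[
I=\{(i,j):i\ne j\}\cup\{(i,i):\alpha_i\text{ is a multiple root}\}.
\]
If $r=1$, there is one such term and no solution. Let $r\ge2$, and take a partition of $I$ and a pair $(a,b)$ satisfying (L1) and (L2).

Suppose that $b=0$. Then $i$ is constant on each block, so the sum over $j$ in \eqref{det} vanishes for each $i$. This says that $q_i(k)\psi_{l-1}=\psi_l$ for every $i$. Since $\psi_{l-1}\ne0$, we get $q_1(k)=q_2(k)$, which is false for large $k$. The case $a=0$ is symmetric. So we may assume that $a>0$ and $b\ne0$.

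The roots generate a finitely generated multiplicative group. Choose a homomorphism from this group to $(\R,+)$ whose kernel is the torsion subgroup. The images $g_i$ of the $\alpha_i$ are distinct by Condition~\ref{c1}, and we label the roots so that $g_1>\cdots>g_r$. By (L2), $ag_i+bg_j$ is constant on blocks. So its maximum over $I$ is attained at least twice.

If $b<0$, the maximum is attained only at $(1,r)$. If $b>0$ and $(1,1)\in I$, it is attained only at $(1,1)$. Hence $b>0$ and $\alpha_1$ is simple. The only possible maximizers are now $(1,2)$ and $(2,1)$, so these two form a block. Since $P_1$ is constant, the vanishing of this block says that
\[
P(k)\,\omega^k=P(l)\,\omega^l,\qquad \omega=\alpha_2/\alpha_1,\qquad P(k)=\alpha_2P_2(k)-\alpha_1P_2(k-1).
\]
The polynomial $P$ is nonzero because $\alpha_1\ne\alpha_2$. The sequence $|P(k)\omega^k|$ is eventually strictly monotone, unless $P$ is constant and $|\omega|=1$. In that remaining case $\omega^{k-l}=1$, and $\omega$ is not a root of unity. Either way $k=l$, a contradiction. \qed

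\subsection{Lemma~\ref{l2} and its proof}

\begin{lemma}\label{l2}
Let $\phi$ satisfy Condition~\ref{c1}, and let $\phi'$ be a causal polynomial that occupies the same lines. If $d\ge2$, assume also that for some $\lambda>0$, all but finitely many nonzero $v_l'$ have the form $\pm\lambda v_k$. Then $\phi'=\phi$.
\end{lemma}

\noindent\textit{Proof.} If $\phi=1-\alpha z$, the occupied lines are spanned by $(1,0)$ and $(\alpha,1)$. So $\psi_{l-1}'\ne0$ implies $\psi_l'=\alpha\psi_{l-1}'$. By induction $\psi'_l=\alpha^l$.

Let $d\ge2$. By Lemma~\ref{l1}, there is $k_0$ such that for each $k\ge k_0$ the value $|\psi_k|$ is nonzero and occurs at no other index. Infinitely many lines are occupied, so infinitely many $v_l'$ are nonzero, and they tend to zero. We can therefore choose $l$ beyond all the exceptional indices such that $v_l'=\sigma\lambda v_k$ with $\sigma=\pm1$ and $k\ge k_0$.

The second coordinate of $v'_{l+1}$ is $\sigma\lambda\psi_k\ne0$. Hence $v_{l+1}'=\pm\lambda v_j$ for some $j$ with $|\psi_{j-1}|=|\psi_k|$. This forces $j=k+1$, and the sign must again be $\sigma$. By induction,
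\[
\psi'_{l+i}=\sigma\lambda\psi_{k+i}\qquad\text{for all }i\ge0 .
\]
Thus $z^k/\phi'(z)-\sigma\lambda z^l/\phi(z)$ is a polynomial. It follows that $\phi$ and $\phi'$ have the same zeros with the same multiplicities. Both equal one at the origin, so they coincide. \qed

\subsection{Lemma~\ref{l3} and its proof}

\begin{lemma}\label{l3}
Let $\phi$ satisfy Condition~\ref{c1} and let $\phi'$ be any causal polynomial. If $F_m^\phi=r_mF_m^{\phi'}$ for all $m$ in an infinite set $\mathcal M$ of positive even integers, then $\phi'=\phi$.
\end{lemma}

\noindent\textit{Proof.} \textit{Step 1: separating the lines.} By \eqref{size}, $C^{-m}\le r_m\le C^m$. Since the $m$th powers of linear forms span the forms of degree $m$, every such form $g$ satisfies
\begin{equation}\label{forms}
\sum_kg(v_k)=r_m\sum_lg(v_l').
\end{equation}
For a line $\ell$, let $\mathcal L_\ell$ be the multiset of lengths of the nonzero $v_k\in\ell$, and put $A_\ell(m)=\sum_{x\in\mathcal L_\ell}x^m$. Define $\mathcal L_\ell'$ and $A_\ell'$ in the same way.

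Fix $\delta\in(0,1)$ and a unit vector $e\in\ell$. Choose a product $h$ of $N$ linear forms with $h(e)=1$ that vanishes at every vector of either model that lies outside $\ell$ and has length greater than $\delta$. For $m\ge N$ take $g(v)=h(v)\langle e,v\rangle^{m-N}$ in \eqref{forms}. Then $g(v)=|v|^m$ on $\ell$, and $|g(v)|\le C_h|v|^m$ everywhere. Therefore
\[
|A_\ell(m)-r_mA_\ell'(m)|\le C_h\,\delta^{m-1}\Big(\sum_k|v_k|+C^m\sum_l|v_l'|\Big).
\]
Since $\delta$ is arbitrary, $A_\ell-r_mA_\ell'$ is negligible. By the bounds on $r_m$, the two models occupy the same lines. If $d=1$, Lemma~\ref{l2} finishes the proof. Assume from now on that $d\ge2$.

\medskip\noindent\textit{Step 2: eliminating the unknown scalars.} By Lemma~\ref{l1}, some line $\ell_0$ contains exactly one nonzero $v_k$. Call its length $x_0$. For every line $\ell$,
\[
A_\ell A'_{\ell_0}-A_\ell'A_{\ell_0}=(A_\ell-r_mA_\ell')A'_{\ell_0}-(A_{\ell_0}-r_mA'_{\ell_0})A_\ell'
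\]
is negligible. Expand both products on the left and collect terms with equal bases. Fact D then gives the equality of multisets
\begin{equation}\label{copies}
\mathcal L_\ell'=\{\lambda x:\lambda\in\Lambda,\ x\in\mathcal L_\ell\},\qquad \Lambda=\mathcal L'_{\ell_0}/x_0 .
\end{equation}
Up to signs, the nonzero $v'_l$ thus consist of $\#\Lambda\ge1$ scaled copies of the nonzero $v_k$.

\medskip\noindent\textit{Step 3: there is only one copy.} The companion matrix of $\phi$ is invertible. So for some $c>0$ and every $k\ge0$, one of $\psi_k,\ldots,\psi_{k+d-1}$ has modulus at least $c^{k+1}$. Consequently
\[
\liminf_{u\to\infty}u^{-1}\#\{k:|v_k|\ge e^{-u}\}>0,
\]
and this lower limit is unchanged when all $v_k$ are scaled by a constant. On the other hand, $\#\{l:|v_l'|\ge e^{-u}\}=O(u)$ by geometric decay. Hence $\Lambda$ is finite.

Nonzero vectors on the line spanned by $(1,0)$ mark the starts of the runs of nonzero terms in an impulse response. Those on the line spanned by $(0,1)$ mark the ends. By Lemma~\ref{l1}(i), $(\psi_k)$ has finitely many starts and exactly one fewer end. By \eqref{copies}, $(\psi_l')$ has finitely many starts and $\#\Lambda$ fewer ends. Starts and ends alternate, so $\#\Lambda=1$. Lemma~\ref{l2} now applies. \qed

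\subsection{Lemma~\ref{l4} and its proof}

\begin{lemma}\label{l4}
Let $Y$ and $Y'$ be autoregressions with $(Y_t,Y_{t-1})\overset{d}{=}(Y_t',Y_{t-1}')$. Suppose that $\tau=\sup\{s:\E|\varepsilon_t|^s<\infty\}$ lies in $(0,\infty)$. Then \eqref{ang} holds for some $\lambda>0$.
\end{lemma}

\noindent\textit{Proof.} We use weights that are nearly homogeneous of degree $\tau$ and whose expectations are dominated by large shocks. Put $\gamma=\min(1,\tau)/2$, take $\eta_n\in(0,\gamma/2]$ with $\eta_n\to0$, and define
\[
W_n(x)=\min\{x^{\tau+\eta_n},\,K_nx^{\tau-\eta_n}\},\qquad M_n=\E W_n(|\varepsilon_t|).
\]
By the definition of $\tau$, $M_n$ is finite, and $K_n$ can be chosen so large that $M_n\ge n$. For $u,x>0$,
\begin{equation}\label{hom}
W_n(ux)/W_n(x)\ \text{ lies between }\ u^{\tau-\eta_n}\text{ and }u^{\tau+\eta_n}.
\end{equation}
The constants below do not depend on $n$.

Let $R_N=\sum_{k\ge N}v_k\varepsilon_{t-k}$, so that $R_0=(Y_t,Y_{t-1})$. Choose $\rho\in(0,1)$ with $|v_k|\le C\rho^{2k}$. Then $|R_N|\le C\sup_{k\ge N}\rho^k|\varepsilon_{t-k}|$. Since $W_n$ is continuous and increasing, \eqref{hom} gives
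\begin{equation}\label{tail}
\E W_n(|R_N|)\le\sum_{k\ge N}\E W_n(C\rho^k|\varepsilon_t|)\le C\rho^{\gamma N}M_n .
\end{equation}

Let $g$ be an even Lipschitz function on the unit circle. Put $\Phi_n(x)=W_n(|x|)\,g(x/|x|)$ and $\Phi_n(0)=0$. For $0<|y|\le|x|$,
\[
|\Phi_n(x+y)-\Phi_n(x)-\Phi_n(y)|\le C\,W_n(|x|)\,(|y|/|x|)^\gamma\le C|x|^{\tau+\eta_n-\gamma}|y|^\gamma .
\]
To check the first inequality when $|y|\le|x|/2$, note that both the ratio $W_n(|x+y|)/W_n(|x|)$ and the direction of $x+y$ are within $O(|y|/|x|)$ of their values at $y=0$. Also $W_n(|y|)\le W_n(|x|)(|y|/|x|)^\gamma$ by \eqref{hom}. When $|y|>|x|/2$, all three terms are $O(W_n(|x|))$.

Hence for all $x,y$ the left side is at most $C(1+|x|)^{s}(1+|y|)^{s}$, where $s=\tau-\gamma/2<\tau$. This bound has finite expectation at the independent pair $(v_k\varepsilon_{t-k},R_{k+1})$. Removing one summand at a time, we obtain for each fixed $N$
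\[
\E\Phi_n(R_0)=\sum_{k<N}\E\Phi_n(v_k\varepsilon_t)+\E\Phi_n(R_N)+O(1)\qquad(n\to\infty).
\]
Divide by $M_n$, let $n\to\infty$, and then let $N\to\infty$. By \eqref{hom} and \eqref{tail},
\begin{equation}\label{lim}
\frac{\E\Phi_n(Y_t,Y_{t-1})}{M_n}\longrightarrow\sum_{k:\,v_k\ne0}|v_k|^\tau g(v_k/|v_k|).
\end{equation}

The competing innovation has the same $\tau$, as noted at the start of the proof of Theorem~\ref{t1}. Keep the same $W_n$ and put $M_n'=\E W_n(|\varepsilon_t'|)<\infty$. By \eqref{tail} for $Y'$ with $N=0$, and by \eqref{lim} with $g=1$, we have $M_n'\ge cM_n\to\infty$. So \eqref{lim} also holds for $Y'$, with the same numerator and with denominator $M_n'$.

Taking $g=1$ shows that $M_n/M_n'$ converges to a positive limit, which we call $\lambda^\tau$. Even Lipschitz functions determine finite measures on the space of lines. Hence the measure with mass $|v_l'|^\tau$ at the line of each $v_l'$ is $\lambda^\tau$ times the corresponding measure for the $v_k$. Comparing atoms gives \eqref{ang}. \qed

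\end{document}
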